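# A Short Proof of the Minimal Predictive Quotient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer that pays for each measurement should be free to merge candidate states that need the same answer and respond identically to every experiment. Zhang and Xu (2026) showed that this merging gives the unique minimal sufficient representation and preserves the optimal cost of identification under error and abstention constraints. We prove their theorem in full from one equivalence and one limit formula. The proof compares four expectations for a fixed policy. It does not compare laws of complete runs or transfer policies between models, and its only outside input is monotone convergence. We also give an elementary proof of the accompanying deterministic characterization and determine exactly when its least-solution clause holds.

## 1. Introduction

Classical observability asks whether measurements determine the state of a system. An observer with a specific task needs only a label attached to that state. It may choose its measurements, pay for them, and abstain when the evidence is poor. Zhang and Xu (2026) formalize this problem. Their main structural result, Theorem 2.2 of their paper, says that it reduces without loss to a canonical quotient of the candidate set.

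One point in this reduction needs care. Candidates are declared equivalent when they agree on *finite* experiments, whereas the optimal cost ranges over policies with no bound on their duration. The original proof asserts that equivalent candidates have identical transcript laws under every policy, and then moves policies to the quotient and back.

Our first contribution is a proof that does without these steps. We attach to each candidate a *signature*, consisting of its label and its finite experimental laws. Sufficiency then says that the signature can be decoded. Error, abstention and cost only accumulate over time, so their expectations are explicit limits computed from the signature. These two facts give the whole theorem.

Our second contribution concerns the Bellman equation for the optimal cost in deterministic systems. When action costs are bounded away from zero, a short induction shows that it has exactly one nonnegative solution. This result is independent of the quotient theorem. All proofs are in Appendix A.

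## 2. Problem formulation

### 2.1 Hypotheses, policies and cost

Fix measurable spaces of actions $\mathcal A$ and observations $\mathcal Y$, a measurable cost $c:\mathcal A\to(0,\infty)$, and a label set $\Theta$. A *hypothesis* is a known controlled system: it draws the observation $Y_t$ from a probability kernel given the past history and the action $A_t$. A *model* is a finite set $\mathcal H$ of hypotheses with a task map $\tau:\mathcal H\to\Theta$.

A *policy* $\pi$ is a measurable map that sends each finite action–observation history either to the next action or to a final output $\widehat\tau\in\Theta\cup\{\bot\}$, where $\bot$ means abstention. Anything the observer computes internally, such as propagated candidate states, is a function of this history. The set of policies therefore does not depend on the model.

Let $N\le\infty$ be the number of actions taken. Events involving $\widehat\tau$ are understood to include $N<\infty$. The *performance vector* of $\pi$ under $h$ is

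$$
R(\pi,h)=\Big(\Pr\nolimits_h^\pi(N<\infty),\ \Pr\nolimits_h^\pi\big(\widehat\tau\notin\{\tau(h),\bot\}\big),\ \Pr\nolimits_h^\pi(\widehat\tau=\bot),\ \mathbb E_h^\pi\sum_{t=1}^N c(A_t)\Big).
$$

The policy is *$(\alpha,\beta)$-valid* if $R_1=1$, $R_2\le\alpha$ and $R_3\le\beta$ for every $h\in\mathcal H$. The *active observability complexity* is

$$
\mathsf{AO}_{\alpha,\beta}(\mathcal H,\tau)=\inf_{\pi\text{ valid}}\ \sup_{h\in\mathcal H}R_4(\pi,h),\qquad \inf\varnothing=\infty. \tag{1}
$$

The condition $R_1=1$ says that the observer produces an output. One could instead allow endless runs, or count them as errors or abstentions. Each of these conventions is a condition on $R$, so the proof of Theorem 2.2 covers it unchanged.

### 2.2 The predictive quotient

Let $\mathfrak E$ be the family of finite experimental policies, and let $P_h^\nu$ be the law of the transcript of $\nu\in\mathfrak E$ under $h$. We use only that $\mathfrak E$ contains every truncation $\pi\wedge t$, which follows $\pi$ for at most $t$ actions and then halts.

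**Definition 2.1 (Task-predictive equivalence).** Write $h\equiv_\tau h'$ if $\tau(h)=\tau(h')$ and $P_h^\nu=P_{h'}^\nu$ for all $\nu\in\mathfrak E$. Put $Q=\mathcal H/\!\equiv_\tau$.

The quotient model $(Q,\bar\tau)$ has one hypothesis per class, carrying the label and experimental laws of that class. Any system with those laws may be used, for example any member of the class.

A *representation* is a map $r$ on $\mathcal H$. Up to relabeling it is a partition of $\mathcal H$. It *refines* $r'$ if $r'(h)$ is a function of $r(h)$. It is *sufficient* if $\tau(h)$ and all the laws $P_h^\nu$ are functions of $r(h)$. A sufficient representation is *minimal* if every sufficient representation refines it.

**Theorem 2.2 (Minimal predictive quotient; Zhang and Xu, 2026).**

1. Every sufficient representation refines $Q$.
2. $Q$ is sufficient.
3. For all $\alpha,\beta$, we have $\mathsf{AO}_{\alpha,\beta}(\mathcal H,\tau)=\mathsf{AO}_{\alpha,\beta}(Q,\bar\tau)$.

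In particular, up to relabeling, $Q$ is the only minimal sufficient representation.

The proof expresses $R(\pi,h)$ through the signature of $h$. Passing to $Q$ then merely deletes repeated constraints and repeated terms from (1). The same formula gives the obstruction that Zhang and Xu state next.

**Corollary 2.3 (Identifiability obstruction).** If $\tau(h)\ne\tau(h')$ and $P_h^\nu=P_{h'}^\nu$ for all $\nu\in\mathfrak E$, then an $(\alpha,\beta)$-valid policy can exist only when $2\alpha+\beta\ge1$.

## 3. Active observability theory

### 3.1 Why unbounded policies matter

Part 3 cannot be proved by restricting (1) to policies of bounded duration. Take two hypotheses $h\in\{0,1\}$ with $\tau(h)=h$ and one action of cost $1$. Each observation independently equals $h$ with probability $1/2$ and is an erasure otherwise.

Suppose a policy stops after seeing only $n$ erasures. Under one of the hypotheses it then errs or abstains with probability at least $2^{-n}$. So no bounded policy is $(0,0)$-valid. Waiting for the first unerased symbol is valid and optimal, and it gives $\mathsf{AO}_{0,0}=2$.

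Any proof of Theorem 2.2 must therefore pass from bounded to unbounded durations. Equation (3) in Appendix A.1 does this.

### 3.2 Deterministic characterization

Now let transitions and observations be deterministic. A *configuration* $S$ is a nonempty finite set of pairs (label, current state). It is *pure* if only one label occurs. To form $S_{a,y}$, keep the pairs that answer action $a$ with observation $y$ and advance their states.

A *separating tree* for $S$ is a finite tree of configurations with root $S$ and pure leaves. Each internal node $S'$ carries an action $a$, and its children are the nonempty sets $S'_{a,y}$. Let $\mathsf D(S)$ be the infimum, over such trees, of the largest total cost on a root-to-leaf path. For a function $V$ from configurations to $[0,\infty]$, define

$$
(BV)(S)=\begin{cases}0,& S\text{ pure},\\[2pt] \displaystyle\inf_{a\in\mathcal A}\Big\{c(a)+\max_{y:\,S_{a,y}\neq\varnothing}V(S_{a,y})\Big\},&\text{otherwise.}\end{cases}
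$$

**Theorem 3.1 (Deterministic closure).** Let $\delta=\inf_a c(a)$.

1. $\mathsf{AO}_{0,0}(S)=\mathsf D(S)$ for every $S$, and $\mathsf D=B\mathsf D$.
2. If $\delta>0$, then $\mathsf D$ is the only $[0,\infty]$-valued solution of $V=BV$, and hence the least.
3. If $\delta=0$, the least such solution is $V\equiv0$, which can differ from $\mathsf D$.

Theorem 3.1 of Zhang and Xu states part 1 and says that $\mathsf D$ is the least solution. For finite action sets, part 2 proves that claim and strengthens it to uniqueness. Part 3 shows that positivity of each cost is not enough when infinitely many actions are allowed.

## 4. Related work

The problem, Theorem 2.2 and Corollary 2.3 are due to Zhang and Xu (2026). Their Appendix A.1 is the only earlier proof of the quotient theorem that we know. It rests on the same underlying reason as ours, that equivalent hypotheses perform alike. The steps compare as follows.

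| Step in the original proof | Present proof |
|---|---|
| Separate arguments for minimality and sufficiency | One equivalence, (2) |
| Equality of transcript, cost, error and abstention laws under every policy, with the extension beyond finite experiments left to the reader | One formula for four expectations, (3), which includes that extension |
| Descent of policies from $\mathcal H$ to $Q$ | Not needed |
| Lifting of policies from $Q$ to $\mathcal H$ | Not needed |

Merging states with the same future behavior goes back to Moore (1956) and Nerode (1958). Stochastic versions include the causal states of Shalizi and Crutchfield (2001), their input–output extension by Barnett and Crutchfield (2015), and the trace equivalence studied by Castro, Panangaden and Precup (2009). Describing a state by its predictions for all tests, as our signature does, is the idea of predictive state representations (Littman, Sutton and Singh, 2001). Equivalence (2) is the standard factorization of a map through its fibers. Jiao et al. (2026) use that factorization for task identifiability under a fixed observation channel, and they also identify a quotient with a set of laws.

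Judging a procedure through its risk function is the viewpoint of Wald (1950). Obtaining a nonnegative total cost as a monotone limit of finite-horizon costs is standard in dynamic programming (Strauch, 1966).

Adaptive distinguishing trees come from finite-state-machine testing (Lee and Yannakakis, 1994). Bertsekas (2016) proves uniqueness of real-valued solutions of the minimax Bellman equation on finite graphs, assuming a terminating policy and positive cycle costs. Our proof of Theorem 3.1(2) uses the familiar shortest-path idea of settling values in increasing order. It allows infinite values and infinitely many configurations.

## 5. Limitations

The original proof is already short, so the simplification is modest. It removes steps and makes the remaining limit explicit, using only standard ingredients. We do not reprove the information lower bound, the composition theorem, or the observer-design results of Zhang and Xu, and we use none of them.

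## 6. Conclusion

A hypothesis enters the active observability problem only through its label and its finite experimental laws. Minimality and sufficiency restate the definition of this signature, and invariance of the complexity follows from one application of monotone convergence.

## References

- N. Barnett and J. P. Crutchfield (2015). Computational mechanics of input-output processes: structured transformations and the ε-transducer. *Journal of Statistical Physics* 161. arXiv:1412.2690.
- D. P. Bertsekas (2016). Robust shortest path planning and semicontractive dynamic programming. arXiv:1608.01670.
- P. S. Castro, P. Panangaden and D. Precup (2009). Equivalence relations in fully and partially observable Markov decision processes. *IJCAI*.
- Y. Jiao, P.-H. Ho, L. Peng and Y. Miao (2026). Task-aware identifiability: observation quotients, statistical geometry, and representation accessibility. arXiv:2601.21584.
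- D. Lee and M. Yannakakis (1994). Testing finite-state machines: state identification and verification. *IEEE Transactions on Computers* 43, 306–320.
- M. L. Littman, R. S. Sutton and S. Singh (2001). Predictive representations of state. *Advances in Neural Information Processing Systems* 14.
- E. F. Moore (1956). Gedanken-experiments on sequential machines. In *Automata Studies*, 129–153. Princeton University Press.
- A. Nerode (1958). Linear automaton transformations. *Proceedings of the American Mathematical Society* 9, 541–544.
- C. R. Shalizi and J. P. Crutchfield (2001). Computational mechanics: pattern and prediction, structure and simplicity. *Journal of Statistical Physics* 104. arXiv:cond-mat/9907176.
- R. E. Strauch (1966). Negative dynamic programming. *Annals of Mathematical Statistics* 37, 871–890.
- A. Wald (1950). *Statistical Decision Functions*. Wiley.
- L. Zhang and C. Xu (2026). Certified task-conditioned active observability. arXiv:2609.28520.

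## Appendix A. Proofs

### A.1 Proof of the minimal predictive quotient theorem

The classes of $Q$ are the fibers of the signature $\sigma(h)=\big(\tau(h),(P_h^\nu)_{\nu\in\mathfrak E}\big)$. Hence

$$
r\text{ is sufficient}\iff\sigma\text{ is a function of }r\iff r\text{ refines }Q, \tag{2}
$$

which gives parts 1 and 2 and uniqueness.

Fix a policy $\pi$. For a label $\ell$, the vector

$$
L_t^\ell=\Big(\mathbf 1\{N\le t\},\ \mathbf 1\{N\le t,\ \widehat\tau\notin\{\ell,\bot\}\},\ \mathbf 1\{N\le t,\ \widehat\tau=\bot\},\ \sum_{s=1}^{\min(N,t)}c(A_s)\Big)
$$

is a nonnegative measurable function of the transcript of $\pi\wedge t$, and it is nondecreasing in $t$ along each run. By monotone convergence,

$$
R(\pi,h)=\lim_{t\to\infty}\int L_t^{\tau(h)}\,dP_h^{\pi\wedge t}, \tag{3}
$$

which depends on $h$ only through $\sigma(h)$. The models $\mathcal H$ and $Q$ have the same set of signatures, so they give each policy the same set of performance vectors. These sets determine (1), which proves part 3. $\square$

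### A.2 Proof of the identifiability obstruction

Every output is wrong for $h$, wrong for $h'$, or an abstention. Therefore

$$
(L_t^{\tau(h)})_1\le (L_t^{\tau(h)})_2+(L_t^{\tau(h')})_2+(L_t^{\tau(h)})_3 .
$$

Integrate against $P_h^{\pi\wedge t}=P_{h'}^{\pi\wedge t}$ and apply (3). For a valid policy this gives $1\le2\alpha+\beta$. $\square$

### A.3 Proof of the deterministic closure theorem

**Part 1.** Under a $(0,0)$-valid policy, each of the finitely many pairs in $S$ produces one finite run ending in its own label. The prefixes of these runs form a separating tree. Conversely, following a separating tree and announcing the label at its leaf is a $(0,0)$-valid policy. Run costs equal path costs, so $\mathsf{AO}_{0,0}(S)=\mathsf D(S)$.

For pure $S$, the one-node tree has cost $0$. For impure $S$, a tree consists of a root action $a$ and an independently chosen tree for each of the finitely many nonempty $S_{a,y}$. An infimum over independent choices commutes with a finite maximum, so $\mathsf D=B\mathsf D$.

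**Part 2.** Let $u\ge0$ and $m\in[0,\infty]$. Since $c(a)\ge\delta$,

$$
\min\{c(a)+m,\ u+\delta\}=\min\{c(a)+\min(m,u),\ u+\delta\}.
$$

Take $m=\max_y V(S_{a,y})$ and then the infimum over $a$. This shows that the function $\min(BV,u+\delta)$ is determined by the function $\min(V,u)$.

Let $V$ and $W$ be nonnegative solutions. Then $\min(V,0)=\min(W,0)$, so induction gives $\min(V,k\delta)=\min(W,k\delta)$ for every integer $k\ge0$. Letting $k\to\infty$ gives $V=W$.

**Part 3.** If $\delta=0$, then $B0=0$, so the zero function is the least nonnegative solution. For an example with $\mathsf D\ne0$, let $S$ consist of two states that have different labels and never change. One action, of cost $1$, reveals the state. For each $k\ge1$, another action, of cost $1/k$, returns a constant observation. Every separating tree must use the revealing action, so $\mathsf D(S)=1$. $\square$
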